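# The Computational Price of Predicting in the Label Space: Omniprediction and Downstream Swap Regret for Non-Linear Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Roth and Shi (2025) obtain low decision swap regret for non-linear losses by predicting the values of basis functions. They can also predict in the label space itself, but only under a convexity condition that fails for their economic examples. We show that for these examples the limitation is inherent to efficient algorithms, even if a prediction may be any samplable distribution over labels.

Fix any non-linear constant elasticity of substitution (CES) function of two goods, such as Cobb-Douglas or Leontief. We exhibit explicit polynomial-size families of agents for which regret $\tilde O(T^{-1/2})$ is achieved both by efficient basis forecasts and by inefficient label-space forecasts. Without contexts, assuming one-way functions, the best swap regret of an efficient label-space forecaster is $(\log T)^{-1\pm o(1)}$. With contexts, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, efficient label-space omniprediction has constant regret. This holds for i.i.d. data, agents with two actions, and benchmarks that read one bit. For polynomial losses of constant degree, the constant can be taken arbitrarily close to 1.

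## 1 Introduction

A public forecast is easiest to use when it describes what may happen. Given weighted scenarios for tomorrow's supplies, a firm can evaluate each of its plans and pick the best, knowing nothing about how the forecast was made. If its loss is linear in the outcome, the mean scenario is enough. For non-linear losses, two kinds of forecasts have been proposed.

1. **Basis Forecasts:** Gopalan et al. (2024) and Lu, Roth and Shi (2025) write the losses as linear functions of a vector $s(y)\in[0,1]^n$ and predict that vector. For CES losses of constant integer degree on $d$ goods, Lu, Roth and Shi obtain regret $\mathrm{poly}(d)\cdot\tilde O(T^{-1/2})$ in this way. Each agent must express its loss in the forecaster's basis, and the prediction need not come from any distribution over outcomes.

2. **Label-Space Forecasts:** To serve less sophisticated agents, Lu, Roth and Shi (2025, Appendix C) map their prediction back to a single label. This requires the set $\{s(y)\}$ to be convex, which fails for non-linear CES functions. The natural remedy is to publish a *distribution* over labels. Farina and Perdomo (2026) construct such distributions efficiently for moments of a scalar outcome, and for the first two moments of an outcome in the Euclidean ball.

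Statistically the remedy is free: one can predict within the convex hull of $\{s(y)\}$ and publish a distribution with the predicted basis values. We ask what a label-space forecaster can achieve in polynomial time, by this or any other method.

Our agents come from an explicit list of polynomial size that the forecaster knows. Each action has a payoff that is affine in $y\in[0,1]^d$, plus at most one multiple of a fixed CES function of two coordinates. Table 1 gives the answer for every non-linear choice of that function.

| Forecaster | Swap regret, no contexts | Omniprediction |
|---|---|---|
| Basis, polynomial time | $\tilde O(T^{-1/2})$ | $\tilde O(T^{-1/2})$ |
| Label-space, unbounded time | $\tilde O(T^{-1/2})$ | $\tilde O(T^{-1/2})$ |
| Label-space, polynomial time | $(\log T)^{-1\pm o(1)}$ (Theorem 1) | $\Theta(1)$ (Theorem 2) |

*Table 1: Average regret for our families of agents, with $T$ and $d$ polynomially related. Theorem 1 assumes one-way functions. Theorem 2 assumes $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.*

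Our main result is Theorem 1. Without contexts, reweighting past outcomes already gives every agent with $k$ actions swap regret $O(\log k/\log T)$, by the calibration theorem of Fishelson and Mohri (2026). We prove that no efficient label-space forecaster improves on this by more than a factor $O((\log\log T)^3)$, already for $k=\tilde O(\log T)$. With contexts, even slow convergence is impossible. For the Leontief function we show that efficient label-space omniprediction is *equivalent* to $\mathsf{NP}\subseteq\mathsf{P/poly}$.

The proof of Theorem 1 has two parts. Each outcome encodes a signed timestamp, and two-action CES agents check the encoding. This confines an efficient forecaster to approximate replays of the past. The second part is unconditional. Suppose a forecast puts weight on both halves of a dyadic time interval. Then the later half has begun, so the weight on the earlier half is wrong, and a swap can exploit this. Every distribution over past times must split in this way at some of the $\log T$ scales, or else concentrate on one wrong time. Hashing lets agents with few actions detect these events.

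### 1.1 Additional Related Work

Omniprediction is due to Gopalan et al. (2022). Downstream swap regret for linear losses is studied by Noarov et al. (2023), Roth and Shi (2024) and Rivkin et al. (2026). Dwork et al. (2022) distinguish predictors of statistics from generative models in outcome indistinguishability.

We borrow the combination of signatures and probabilistically checkable proofs from Ullman and Vadhan (2011). Building on Dwork et al. (2009), they show that private synthetic data for two-way marginals is hard to generate. There, reproducing an input record is a failure in itself. The same is true when the task is to generate fresh samples, for which Risteski and Vuong (2026) prove hardness using signatures. A forecaster is allowed to replay the past, and can obtain vanishing swap regret by doing so. Our task is to determine what replay costs.

Finding a distribution with prescribed low-order moments is NP-hard (Pitowsky, 1991), even approximately (Crognaletti et al., 2026; Kurkin et al., 2026). Theorem 2 is close in spirit. Those results do not by themselves bound regret, since a forecaster sees actual outcomes and chooses its own moments.

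Trees of time intervals underlie the lower bounds of Dagan et al. (2024) and Peng and Rubinstein (2024) for swap regret with very many actions. Peng (2025) and Fishelson et al. (2025) give related lower bounds for full calibration. All of these are information-theoretic, so they cannot apply to our agents, for whom $\tilde O(T^{-1/2})$ is attainable.

### 1.2 Organization

Section 2 gives the model. Section 3 derives the upper bounds from known algorithms. Section 4 shows how CES agents enforce constraints on a forecast. Section 5 proves the swap regret lower bound, and Section 6 treats omniprediction.

## 2 Model and Preliminaries

The outcome space is $\mathcal Y=[0,1]^d$. In round $t\in[T]$ the forecaster sees a context $x_t$, if there is one, and publishes a possibly random forecast. Each agent picks an action $a_t\in\mathcal A$. The outcome $y_t$ is then revealed, and an agent with loss $\ell:\mathcal A\times\mathcal Y\to[0,1]$ incurs $\ell(a_t,y_t)$.

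We write $k=|\mathcal A|$, padding smaller action sets with copies. The forecaster knows $T$ and all the losses, and observes only contexts and outcomes. Logarithms are base 2, and $\operatorname{dist}$ is relative Hamming distance.

### 2.1 Forecasts and Regret

**Definition 1 (Label-Space Forecast).** A label-space forecast is a distribution $\mu$ on $\mathcal Y$, given as a Boolean circuit that turns random bits into a sample written in binary. We write $\mu(f)=\mathbb E_{y\sim\mu}f(y)$.

This includes point forecasts and lists of weighted scenarios.

**Definition 2 ($\xi$-Best Response).** An agent $\xi$-best responds if in each round, with probability at least $1-\xi$, it plays an action $a$ with $\mu_t(\ell(a,\cdot))\le\min_b\mu_t(\ell(b,\cdot))+\xi$.

Our lower bounds hold for every such response rule. Our upper bounds use exact best responses, with ties broken in a fixed order.

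**Definition 3 (Decision Swap Regret; Lu, Roth and Shi, 2025).** For a family of losses $\mathcal L$ and a class $\mathcal C$ of policies from contexts to actions, the decision swap regret is
$$\max_{\ell\in\mathcal L}\ \max_{(c_a)\in\mathcal C^{\mathcal A}}\ \mathbb E\left[\frac1T\sum_{t=1}^T\big(\ell(a_t,y_t)-\ell(c_{a_t}(x_t),y_t)\big)\right].$$
*Swap regret* is the case where $\mathcal C$ consists of the constant policies. *Omniprediction regret* requires all the $c_a$ to be equal.

Placing the maxima outside the expectation only strengthens the lower bounds.

### 2.2 CES Losses

Fix $\rho\in[-\infty,\infty]$ with $\rho\ne1$, and let
$$M(u,v)=\left(\frac{u^\rho+v^\rho}{2}\right)^{1/\rho},$$
extended by continuity. The Cobb-Douglas function $\sqrt{uv}$ is the case $\rho=0$, and the Leontief function $\min(u,v)$ is $\rho=-\infty$. The case $\rho=1/2$ is a CES function of degree two, for which Lu, Roth and Shi give an exact basis of size $d^2$.

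Let $s(y)\in[0,1]^n$ list all the $y_i$ and all the $M(y_i,y_j)$ with $i<j$.

**Definition 4 (CES Loss).** A CES loss has the form $\ell(a,y)=r_0(a)+\langle r(a),s(y)\rangle$, where $\|r(a)\|_1\le1$ and each $r(a)$ uses at most one term $M(y_i,y_j)$.

Let $\kappa=M(1,0)$. Then $\kappa<1/2$ if $\rho<1$, and $\kappa>1/2$ if $\rho>1$. Put $R=60+3/|1-2\kappa|$.

**Conventions for the proofs.** We describe CES agents by payoffs $u(a,y)$ whose coefficients, including the constant, have $L_1$ norm at most $R$. The corresponding loss is $1/2-u/(2R)$.

We also replace any action that violates the inequality in Definition 2 by a best response. This changes the regret by at most $2\xi$. The agent then always plays within $2R\xi$ of the best expected payoff, and we call this quantity its *slack*. Finally, probabilities and expectations include a uniformly random round $t$.

## 3 Upper Bounds for Basis and Label-Space Forecasts

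The first two rows of Table 1 follow from the method of Noarov et al. (2023), as used by Lu, Roth and Shi. We include a proof to identify the one step that may be expensive. For a basis forecast $p$, the best response $\mathrm{BR}^\ell(p)$ minimizes $r_0(a)+\langle r(a),p\rangle$.

**Proposition 1.** *Let $s:\mathcal Y\to[0,1]^n$ be any map. Let $\mathcal L$ be a finite family of losses $r_0(a)+\langle r(a),s(y)\rangle$ with $\|r(a)\|_1\le\lambda$, and let $\mathcal C$ be finite. Let $Z\subseteq[0,1]^n$ be a compact convex set containing $s(\mathcal Y)$. There is a forecaster predicting in $Z$ with decision swap regret*
$$O\left(\lambda k\sqrt{\log(2k|\mathcal L||\mathcal C|)/T}\right).$$
*It uses $\mathrm{poly}(n,k,|\mathcal L|,|\mathcal C|,T)$ arithmetic operations and calls to a linear optimization oracle for $Z$. Each prediction is an explicit convex combination of oracle answers.*

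*Proof.* For each triple $(\ell,a,c)$, let $g(x,p)=\mathbb 1[\mathrm{BR}^\ell(p)=a]\,(r(a)-r(c(x)))$. By the definition of best response,
$$\mathbb 1[\mathrm{BR}^\ell(p)=a]\,\big(\ell(a,y)-\ell(c(x),y)\big)\le\langle g(x,p),s(y)-p\rangle .$$
Run multiplicative weights over the triples. The gain of a triple is the expectation of the right side over the round's prediction, which lies in $[-2\lambda,2\lambda]$. Let $F$ be the weighted average of the functions $g(x_t,\cdot)$ in round $t$.

Within the round, run online Frank-Wolfe on $Z$, giving it the reward vector $F(p^i)$ after it plays $p^i$. This deterministic algorithm makes one oracle call per step and plays convex combinations of the answers. Its regret after $I$ steps is $O(I^{3/4})$ times the diameter of $Z$ times the largest reward norm (Hazan, 2016, Chapter 7). So for some $I=\mathrm{poly}(n,T)$,
$$\frac1I\sum_{i=1}^I\langle F(p^i),z-p^i\rangle\le\frac{\lambda}{\sqrt T}\qquad\text{for all }z\in Z.$$
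Predict a uniformly random $p^i$. The weighted gain in each round is at most $\lambda/\sqrt T$. Hence every triple has average gain $O(\lambda\sqrt{\log(2k|\mathcal L||\mathcal C|)/T})$. Summing over $a$ proves the bound. ∎

Taking $Z=[0,1]^n$ gives efficient basis forecasts. Taking $Z=\operatorname{conv}s(\mathcal Y)$ gives label-space forecasts, up to numerical precision, but the oracle must now maximize $\langle r,s(y)\rangle$ over $y$. For linear or coordinate-wise separable losses, this splits into $d$ one-dimensional problems. Thus any hardness must come from interaction between coordinates.

Without contexts there is a slower method that needs no oracle.

**Proposition 2.** *A polynomial-time label-space forecaster guarantees swap regret $O(\log(2k)/\log T)$ for all losses with $k$ actions and values in $[0,1]$.*

*Proof.* Fishelson and Mohri (2026, Theorem 1.2 and Table 2) prove the following for any $v_1,\dots,v_T\in[0,1]^k$. Let $\bar v_r$ be the average of $v_1,\dots,v_r$ in which $v_i$ has weight proportional to $1/(2(r-i)+1)$. In round $t\ge2$, predict $\bar v_r$ for $r<t$ with probability proportional to $1/(2(t-r)-1)$. In round 1, predict any fixed point. If $\pi_t$ is the law of the prediction, then
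$$\sum_p\Big\|\sum_t\pi_t(p)(v_t-p)\Big\|_\infty=O\left(\frac{T\log(2k)}{\log T}\right).$$

Draw $r$ in the same way, and forecast the distribution on $y_1,\dots,y_r$ with these weights. For $v_t=(\ell(a,y_t))_a$, the agent's vector of expected losses is $\bar v_r$, and it plays a smallest coordinate. Its swap regret is therefore at most $2/T$ times the displayed sum. ∎

## 4 Enforcing Constraints with CES Losses

We begin by subtracting the linear part of $M$. Define
$$D(u,v)=\frac{M(u,v)-\kappa(u+v)}{1-2\kappa}.$$

**Lemma 1.** *We have $D(u,v)\ge\min(u,v)$ on $[0,1]^2$, with equality on $\{0,1\}^2$.*

*Proof.* By symmetry assume $u\ge v$, and write $(u,v)=(u-v)(1,0)+v(1,1)$. If $\rho<1$, then $M$ is concave and homogeneous of degree one, hence superadditive. This gives
$$M(u,v)\ge\kappa(u-v)+v=\kappa(u+v)+(1-2\kappa)v.$$
If $\rho>1$, then $M$ is convex, so the inequality reverses, and $1-2\kappa<0$. In both cases $D(u,v)\ge v$. The Boolean values follow by substitution. ∎

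A *constraint list* $\mathcal S$ is a list of subsets of $[d]$, each of size two or three. A vector $z\in\{0,1\}^d$ satisfies $S\in\mathcal S$ if $\sum_{i\in S}z_i=1$. Let $\operatorname{viol}(z)$ be the fraction of sets it does not satisfy.

The *tests* of a set $S$ are the function $1-\sum_{i\in S}y_i$ and the functions $D(y_i,y_j)$ for $\{i,j\}\subseteq S$. They all vanish on Boolean vectors that satisfy $S$.

**Definition 5 (Checker).** The checker $(f,\theta)$ has two actions: *pass*, with payoff 0, and *bet*, with payoff $f(y)-\theta$.

To *round* a forecast $\mu$, draw $y\sim\mu$ and one uniform $U\in[0,1)$, and set $z_i=\mathbb 1[y_i>U]$ for all $i$. Then
$$\mathbb E[z_i\mid y]=y_i,\qquad \mathbb E[z_iz_j\mid y]=\min(y_i,y_j).$$
From now on, $z$ denotes a rounded sample from $\mu_t$.

For a power of two $K\ge4$, let $\Theta_K=\{1/4,1/8,\dots,1/K\}$. Every real $q\le1$ satisfies
$$q\le\frac2K+2\sum_{\theta\in\Theta_K}\theta\,\mathbb 1[q\ge2\theta].\tag{1}$$
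Indeed, if $\theta^*$ is the largest element with $q\ge2\theta^*$, the right side is $4\theta^*\ge q$. If there is no such element, then $q<2/K$.

**Lemma 2.** *Suppose every outcome is Boolean and satisfies all of $\mathcal S$. Call $\theta$ good if, for every test $f$ of every set in $\mathcal S$, the checker $(f,\theta)$ has slack less than $\theta$ and regret at most $\varepsilon$ against always passing.*

*(a) If $\theta$ is good, then $\mathbb E\operatorname{viol}(z)\le7(2\theta+R\varepsilon/\theta)$.*

*(b) If every $\theta\in\Theta_K$ is good, then $\mathbb E\operatorname{viol}(z)\le14R(1/K+|\Theta_K|\varepsilon)$.*

*Proof.* The indicator that $z$ violates $S$ is at most
$$\Big(1-\sum_{i\in S}z_i\Big)^2=1-\sum_{i\in S}z_i+2\sum_{\{i,j\}\subseteq S}z_iz_j.$$
By Lemma 1, its expectation is at most a non-negative combination of the numbers $\mathbb E\,\mu_t(f)$ over the tests $f$ of $S$, with total weight at most 7.

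If $\mu_t(f)\ge2\theta$, the checker must bet, and every bet loses $\theta$. Hence $\theta\Pr[\mu_t(f)\ge2\theta]\le\varepsilon$. Since $f\le R$, we get $\mathbb E\,\mu_t(f)\le2\theta+R\varepsilon/\theta$, which proves (a).

For (b), let $q$ be $\mu_t(f)$ clipped to $[0,1]$. Then $\mu_t(f)\le Rq$, and (1) gives $\mathbb Eq\le2/K+2|\Theta_K|\varepsilon$. ∎

Constraint lists can express any efficiently verifiable condition, in a way that tolerates a few violations. The next lemma is a consequence of the PCP theorem, and is proved in Appendix A.

**Lemma 3.** *There is an absolute constant $C_0\ge1$ with the following property. Given a satisfiable circuit $V(w,\pi)$ and a circuit $b(w)$ with $N$ output bits, one can construct in polynomial time a constraint list on $d'\ge N$ coordinates and two polynomial-time maps:*

1. *If $V(w,\pi)=1$, then $\mathsf{Write}(w,\pi)\in\{0,1\}^{d'}$ satisfies every constraint and begins with $b(w)$.*
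2. *For any $z\in\{0,1\}^{d'}$, $\mathsf{Read}(z)$ is either $\bot$ or a pair $(w,\pi)$ accepted by $V$. In the first case $C_0\operatorname{viol}(z)\ge1$. In the second case $\operatorname{dist}(z_{1:N},b(w))\le C_0\operatorname{viol}(z)$.*

## 5 Swap Regret of Label-Space Forecasts

Let $L=\lceil\log(T+1)\rceil$, and let $K$ be the least power of two with $K\ge L\log^2L$. Thus $K=\Theta(\log T\,(\log\log T)^2)$.

**Theorem 1.** *Assume that one-way functions exist, and fix $\rho\ne1$. There are constants $c,T_0>0$ and explicit families $\mathcal L_{d,T}$ of CES losses with the following property. Fix a polynomial-time label-space forecaster and a polynomial $Q$. For all large $d$ and all $T_0\le T\le Q(d)$, the family $\mathcal L_{d,T}$ has $O(d^4)$ members with at most $3K$ actions each, and there is a fixed sequence $y_1,\dots,y_T\in\{0,1\}^d$ on which the swap regret is at least*
$$\frac cK=\Omega\left(\frac1{\log T\,(\log\log T)^2}\right)$$
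*whenever the agents $(c/K)$-best respond.*

For this family, Proposition 1 gives regret $O(K\sqrt{\log(dT)/T})$. Proposition 2 gives $O(\log\log T/\log T)$ with efficient label-space forecasts.

We first encode the time in the outcome. We then bound the regret of any forecaster whose samples encode past times, and finally use signatures to reduce to that case.

### 5.1 The Clock

View times as $L$-bit strings, and hence as leaves of a binary tree. A node $v$ at level $j\in\{0,\dots,L\}$ is a $j$-bit prefix, which we identify with the set of leaves below it. For an internal node, let $v^-$ and $v^+$ be its earlier and later child. For a leaf, let $v^-=v^+=v$. In both cases,
$$t\in v^-\ \text{ and }\ \tau\in v^+\quad\Longrightarrow\quad\tau\ge t.\tag{2}$$

Given a distribution $P$ on the leaves, call $v$ *heavy* if $P(v)\ge3/4$. Each level has at most one heavy node. Let $q_j(P)=\min\{P(v^-),P(v^+)\}$ if level $j$ has a heavy node $v$, and let $q_j(P)=0$ otherwise.

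**Lemma 4.** *Every $P$ satisfies $\sum_{j=0}^Lq_j(P)\ge1/4$.*

*Proof.* The heavy nodes form a path from the root. If it ends at a leaf, then $q_L\ge3/4$. Otherwise, the heavier child of its last node has mass below $3/4$. By telescoping, that mass equals $1-\sum_jq_j$. ∎

Next we hash the nodes into $\Sigma=\{0,1\}^{\log K}$. For $r,r'\in\mathbb F_{K^2}$, let $h_{r,r'}(v)$ be the first $\log K$ bits of $r'\sum_iv_ir^{i-1}$. Let $\mathcal H$ be this family of $K^4$ maps.

Two distinct nodes at the same level collide with probability at most $2/K$ over $h\in\mathcal H$. Indeed, their polynomials agree at $r$ with probability at most $L/K^2\le1/K$, and otherwise the difference of their hashes is uniform.

For a time $\tau$ with level-$j$ ancestor $v$, define the label
$$\omega_{j,h}(\tau)=(h(v),\tau_{j+1})\in\Sigma\times\{0,1\},$$
where $\tau_{j+1}$ is the next bit of $\tau$, and $\tau_{L+1}=0$. The string $\mathsf{clock}(\tau)$ has one block for each pair $(j,h)$, containing the Hadamard encoding of this label. That is, the block has $2K$ bits indexed by $u\in\Sigma\times\{0,1\}$, and bit $u$ is $\langle u,\omega_{j,h}(\tau)\rangle\bmod2$. The total length is $N=2K^5(L+1)$. The clock will occupy the first $N$ coordinates of the outcome.

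Fix $(j,h)$, and let $y_u$ denote the coordinates of that block. Define the affine functions
$$\chi_\omega(y)=\frac1{2K}\sum_u(-1)^{\langle u,\omega\rangle}(1-2y_u)\in[-1,1].$$
By orthogonality, $\chi_\omega(\mathsf{clock}(\tau))=\mathbb 1[\omega=\omega_{j,h}(\tau)]$. Flipping a fraction $\delta$ of the block changes $\chi_\omega$ by at most $2\delta$.

For $\sigma\in\Sigma$, put
$$W_\sigma=\chi_{(\sigma,0)}+\chi_{(\sigma,1)},\qquad A_\sigma=\chi_{(\sigma,0)},\qquad B_\sigma=\begin{cases}\chi_{(\sigma,1)}&j<L,\\ \chi_{(\sigma,0)}&j=L.\end{cases}$$
If $v$ is the level-$j$ ancestor of $\tau$, their values on $\mathsf{clock}(\tau)$ are
$$W_\sigma=\mathbb 1[h(v)=\sigma],\quad A_\sigma=\mathbb 1[h(v)=\sigma,\ \tau\in v^-],\quad B_\sigma=\mathbb 1[h(v)=\sigma,\ \tau\in v^+].$$

### 5.2 The Cost of Replaying the Past

**Definition 6 (Clock Agents).** There is one clock agent for each $(j,h)$ and each pair $(\alpha,\beta)$ of the form $(\theta,1/4)$ or $(1/4,\theta)$ with $\theta\in\Theta_K$. Its actions are $(\sigma,i)\in\Sigma\times\{0,1,2\}$. The payoff of $(\sigma,i)$ is $8W_\sigma+g_{\sigma,i}$, where
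$$g_{\sigma,0}=0,\qquad g_{\sigma,1}=A_\sigma-\alpha,\qquad g_{\sigma,2}=A_\sigma-\alpha+\frac\alpha2(B_\sigma-\beta).$$

The term $8W_\sigma$ directs the agent to the heavy node. Action $(\sigma,1)$ bets on the earlier half of that node, and action $(\sigma,2)$ adds a small bet on the later half. We will only use the swap that sends each $(\sigma,2)$ to $(\sigma,0)$ and fixes all other actions.

**Lemma 5.** *Suppose each outcome $y_t$ begins with $\mathsf{clock}(t)$. For each $t$, let $\tau_t$ be any map from $\{0,1\}^d$ to $\{0,\dots,t-1\}$, and set*
$$\Delta=2\,\mathbb E\operatorname{dist}\big(z_{1:N},\mathsf{clock}(\tau_t(z))\big).$$
*If every clock agent has slack at most $1/(64K)$ and swap regret at most $\varepsilon$, then*
$$\frac1{4(L+1)}\le\frac2K+2|\Theta_K|\left(4\varepsilon+24\Delta+\frac{40}K\right).$$

*Proof.* Fix $t$, the forecast $\mu=\mu_t$, and $(j,h)$. We use three quantities.

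- Let $P$ be the law of $\tau=\tau_t(z)$. It does not depend on $(j,h)$.
- Let $e$ be twice the expected distance between $z$ and $\mathsf{clock}(\tau)$ on block $(j,h)$.
- Let $\gamma$ be the probability under $P$ that the level-$j$ ancestors of $\tau$ and $t$ are different but collide under $h$.

Each $\chi_\omega$ is affine and rounding preserves means, so
$$\big|\mu(\chi_\omega)-P(\omega_{j,h}(\tau)=\omega)\big|\le e\qquad\text{for all }\omega.\tag{3}$$
Averaging over $t$, the forecast, and a uniform $(j,h)$ gives $\mathbb Ee=\Delta$ and $\mathbb E\gamma\le2/K$.

Now fix $(\alpha,\beta)$. We have $\alpha\beta=\theta/4$, so the slack is at most $\alpha\beta/16$.

**Step 1: When the swap applies.** Let $G_{\alpha,\beta}$ be the event that level $j$ has a heavy node $v$ and
$$e\le\frac1{16},\qquad P(v^-)\ge\alpha+e,\qquad P(v^+)>\frac{9\beta}8+e.$$
We claim that on this event the agent plays $(\sigma^*,2)$, where $\sigma^*=h(v)$.

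By (3), $\mu(W_{\sigma^*})\ge5/8$, and $\mu(W_\sigma)\le3/8$ for $\sigma\ne\sigma^*$. Every $g_{\sigma,i}$ is at most 1. So $(\sigma^*,0)$ has expected payoff at least 5, while every action with $\sigma\ne\sigma^*$ has expected payoff at most 4.

Also by (3), $\mu(A_{\sigma^*})\ge\alpha$ and $\mu(B_{\sigma^*})>9\beta/8$. Hence $\mu(g_{\sigma^*,1})\ge0$ and $\mu(g_{\sigma^*,2})>\mu(g_{\sigma^*,1})+\alpha\beta/16$. This proves the claim.

**Step 2: What the swap gains.** If the agent plays $(\sigma,2)$, the swap gains
$$-g_{\sigma,2}(y_t)\ge\frac\alpha2-A_\sigma(y_t),\qquad\text{where }A_\sigma(y_t)\in\{0,1\}.$$
Suppose that $A_\sigma(y_t)=1$, and let $v_t$ be the level-$j$ ancestor of $t$. Then $h(v_t)=\sigma$ and $t\in v_t^-$. By (2), no $\tau<t$ lies in $v_t^+$. So every $\tau<t$ with $B_\sigma(\mathsf{clock}(\tau))=1$ is a collision, and (3) gives $\mu(B_\sigma)\le\gamma+e$.

On the other hand, $(\sigma,2)$ can be played only if $\mu(g_{\sigma,2}-g_{\sigma,1})\ge-\alpha\beta/16$. This means that $\mu(B_\sigma)\ge7\beta/8$.

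Combining the two steps, the gain of the swap in the round is at least
$$\frac\alpha2\,\mathbb 1[G_{\alpha,\beta}]-\mathbb 1\Big[\gamma+e\ge\frac{7\beta}8\Big].\tag{4}$$
Average over $t$, the forecast and $(j,h)$. By Markov's inequality,
$$\frac\alpha2\Pr[G_{\alpha,\beta}]\le\varepsilon+\frac8{7\beta}\Big(\Delta+\frac2K\Big).$$
Multiplying by $8\beta\le2$ and using $4\alpha\beta=\theta$ gives
$$\theta\Pr[G_{\alpha,\beta}]\le2\varepsilon+10\Big(\Delta+\frac2K\Big).\tag{5}$$

**Step 3: Summing over scales.** Suppose that $q_j(P)\ge2\theta$ and $e\le\theta/4$, so that $e\le1/16$. Let $v$ be the heavy node. The larger of $P(v^-)$ and $P(v^+)$ is at least $3/8>9/32+e$. The smaller is at least $2\theta>9\theta/8+e$. Therefore $G_{\theta,1/4}$ or $G_{1/4,\theta}$ occurs.

Markov's inequality gives $\theta\Pr[e>\theta/4]\le4\Delta$. Together with (5), this yields
$$\theta\Pr[q_j(P)\ge2\theta]\le4\varepsilon+24\Delta+\frac{40}K.$$
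By Lemma 4, $\mathbb E\,q_j(P)\ge1/(4(L+1))$. Taking expectations in (1) completes the proof. ∎

**Remark 1.** Lemma 5 uses no computational assumption. If every forecast after the first is supported on past outcomes, we can take $\Delta\le2/T$. The lemma then gives swap regret $\Omega(1/(\log T\log\log T))$ for these linear agents. Thus Proposition 2 is nearly optimal among all forecasters that reweight the past, however they choose their weights.

### 5.3 Forcing Replay

Let $\mathcal L_{d,T}$ consist of the clock agents together with the checkers $(f,\theta)$, where $\theta\in\Theta_K$ and $f$ is a test of any subset of $[d]$ of size two or three. There are $O(d^3\log K)+\mathrm{polylog}(T)$ agents. The family depends only on $d$, $T$ and $\rho$.

Rompel (1990) shows that one-way functions imply secure signatures: a polynomial-time algorithm that is given the public key, and signatures on messages of its choice, signs a new message with only negligible probability.

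*Proof of Theorem 1.* Generate a key pair with security parameter $m=\lfloor d^a\rfloor$, for a small constant $a>0$. Apply Lemma 3 with $b=\mathsf{clock}$ and with the circuit $V(\tau,\pi)$ that accepts valid signatures $\pi$ on $L$-bit times $\tau$.

Since $L=O(\log d)$, we have $d'\le d$ when $a$ is small and $d$ is large. We pad with zeros. Let $\pi_t$ be a signature on $t$, and set
$$y_t=\mathsf{Write}(t,\pi_t).$$

For fixed keys and signatures, let $\nu$ be the probability that $\mathsf{Read}(z)$ returns a time that is at least $t$. Consider a forger that picks $t$ at random and requests signatures on $1,\dots,t-1$. It runs the forecaster on $y_1,\dots,y_{t-1}$, rounds a sample from $\mu_t$, and applies $\mathsf{Read}$.

This forger runs in time $\mathrm{poly}(m)$ and succeeds with probability at least the average of $\nu$. (It can guess $d$ and $T$ at a polynomial cost.) That average is therefore negligible. For large $d$, we can fix keys and signatures with $\nu\le1/K$. This fixes the outcome sequence.

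Let $\tau_t(z)$ be the time returned by $\mathsf{Read}(z)$ if there is one and it is less than $t$. Otherwise let $\tau_t(z)=0$. Suppose all agents have slack at most $1/(64K)$, and let $\varepsilon$ be their largest swap regret in payoff units. By Lemma 3 and Lemma 2(b),
$$\Delta\le2C_0\,\mathbb E\operatorname{viol}(z)+2\nu\le28C_0R\Big(\frac1K+|\Theta_K|\varepsilon\Big)+\frac2K.$$
Substitute this into Lemma 5 and use $|\Theta_K|=O(\log L)$. For a constant $C$ depending only on $\rho$,
$$\frac1{4(L+1)}\le C\left(\varepsilon\log^2L+\frac{\log L}K\right).$$
Since $K\ge L\log^2L$, we have $C\log L/K\le1/(8(L+1))$ once $T\ge T_0$. Hence $\varepsilon\ge c'/K$ for a constant $c'>0$.

Undoing the conventions of Section 2.2, the swap regret of $\xi$-best responding agents is at least $c'/(2RK)-2\xi$, provided that $2R\xi\le1/(64K)$. Taking $c$ small enough proves the theorem. ∎

**Remark 2 (Smooth Best Response).** The naive agents of Lu, Roth and Shi play each action with probability proportional to $\exp(-\eta\cdot\text{forecast loss})$. This is a $\xi$-best response when $\eta\ge\xi^{-1}\ln(k/\xi)$. So Theorem 1 applies for all $\eta$ above a threshold of order $K\log K$.

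For smaller $\eta$, an agent with the two constant losses $0$ and $\min(1,1/\eta)$ has regret at least $\min(1,1/\eta)/4$ under any forecast. With this agent added, the regret is at least $(\log T)^{-1-o(1)}$ for every $\eta$.

## 6 Omniprediction with Label-Space Forecasts

We now allow contexts $x\in\{0,1\}^d$. Let $\mathcal C_d$ consist of the $2d+1$ policies "always pass", "bet if and only if $x_i=1$" and "bet if and only if $x_i=0$".

Say that regret $\varepsilon$ is *efficiently achievable* if some label-space forecaster, given by polynomial-size circuits with a polynomial horizon $T(d)$, has omniprediction regret at most $\varepsilon$ for all large $d$ and all i.i.d. data.

**Theorem 2.** *Fix $\rho\neq1$. There is a constant $\varepsilon_0>0$ and an explicit family $\mathcal L_d$ of $O(d^3)$ two-action CES losses, each depending on at most three coordinates, with the following property. If regret $\varepsilon_0$ against $\mathcal C_d$ is efficiently achievable for $\varepsilon_0$-best responding agents, then $\mathsf{NP}\subseteq\mathsf{P/poly}$. For the Leontief function, the converse holds with exact best responses.*

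*Proof.* Let $\mathcal L_d$ contain the checkers $(f,\theta)$ for a small constant $\theta$. Here $f$ is $y_i$, or $1-y_i$, or a test of a set of size two or three.

Let $\mathsf{Enc}$ be the code of Appendix A, whose relative distance exceeds a constant $\delta_0\in(0,1)$. Apply Lemma 3 with $b=\mathsf{Enc}$ and with the circuit $V(w,\pi)$ that accepts when $\pi$ satisfies the formula described by $w\in\{0,1\}^m$. Set $d=d'$.

Let $F$ be any non-empty set of satisfiable formulas of length $m$, and fix a satisfying assignment $\pi_w$ for each. Draw each $w_t$ uniformly from $F$. The context is $x_t=\mathsf{Enc}(w_t)$, padded with zeros, and the outcome is $y_t=\mathsf{Write}(w_t,\pi_{w_t})$. Define
$$J=C_0\operatorname{viol}(z)+\operatorname{dist}(z_{1:N},\mathsf{Enc}(w_t)).$$
If $J<\delta_0$, then $\mathsf{Read}(z)$ returns an accepted pair $(w,\pi)$ with $\operatorname{dist}(\mathsf{Enc}(w),\mathsf{Enc}(w_t))<\delta_0$. Hence $w=w_t$, and $\pi$ satisfies $w_t$.

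Suppose all checkers have slack below $\theta$ and regret at most $\varepsilon$ in payoff units. For $i\le N$ we have $y_{t,i}=x_{t,i}$. So the policy that bets exactly when $x_i=1$ is optimal in every round for the checker $(y_i,\theta)$. Consequently,
$$\theta\Pr[x_{t,i}=0,\ \mu_t(y_i)\ge2\theta]\le\varepsilon.$$
The checker $(1-y_i,\theta)$ gives the symmetric bound, so $\mathbb E|z_i-x_{t,i}|\le2\theta+2\varepsilon/\theta$. With Lemma 2(a),
$$\mathbb EJ\le(7C_0+1)(2\theta+R\varepsilon/\theta).$$
Choose $\theta$ and then $\varepsilon_0$ small enough that this is at most $\delta_0/2$. Then $\Pr[J<\delta_0]\ge1/2$.

The round index, the earlier examples and all random bits are independent of the current formula. Fixing them suitably gives a polynomial-size circuit that finds satisfying assignments for at least half of $F$. The size bound does not depend on $F$.

Start with all satisfiable formulas of length $m$, and repeat on those that remain unsolved. After at most $m+1$ repetitions none remain. Running all these circuits and checking their answers decides satisfiability.

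For the converse, let $\rho=-\infty$. Rounding gives $s(y)=\mathbb E[s(z)\mid y]$, so $\operatorname{conv}s(\mathcal Y)=\operatorname{conv}s(\{0,1\}^d)$. Linear optimization over this set is quadratic optimization over $\{0,1\}^d$, which has polynomial-size circuits if $\mathsf{NP}\subseteq\mathsf{P/poly}$. Apply Proposition 1, keeping the weights and step sizes to polynomially many bits. ∎

Interactions among more coordinates push the regret toward its largest possible value.

**Theorem 3.** *For every constant $\delta\in(0,1)$, there are explicit polynomial-size families of losses and policies with the following properties. The losses are multilinear polynomials in $O(\log(2/\delta))$ coordinates, with values in $[0,1]$ and $\mathrm{poly}(1/\delta)$ actions. Efficient basis forecasts achieve regret $O_\delta(\sqrt{\log d/T})$. If regret $1-\delta$ is efficiently achievable for $(\delta/4)$-best responding agents, then $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

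*Proof.* Use the data from Theorem 2, but now round the coordinates independently, with $z_i\sim\mathrm{Bernoulli}(y_i)$. Let $r=\lceil(C_0/\delta_0)\ln(32/\delta^2)\rceil$.

There is one agent for each choice of sets $S_1,\dots,S_r$ of size two or three and coordinates $I=(i_1,\dots,i_r)$. Its loss is one minus its payoff. It has a safe action with payoff $\delta/2$. It also has an action for each $a\in\{0,1\}^r$, with payoff
$$\Pr[z\text{ satisfies }S_1,\dots,S_r\text{ and }z_I=a\mid y].$$
The policies are the maps $x\mapsto x_I$. Proposition 1, applied to the monomials of degree at most $4r$, gives the upper bound.

Consider an agent whose sets all belong to $\mathcal S$ and whose coordinates lie in $[N]$. On the true outcome, action $x_I$ earns 1, and every other action earns at most $\delta/2$. If the regret is at most $1-\delta$, the agent therefore plays $x_I$ with probability at least $\delta/2$. By comparison with the safe action, the forecast payoff of $x_I$ is then at least $\delta/4$ with probability at least $\delta/4$.

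Averaging over all such agents gives
$$\mathbb E\Big[(1-\operatorname{viol}(z))^r\,\big(1-\operatorname{dist}(z_{1:N},\mathsf{Enc}(w_t))\big)^r\Big]\ge\frac{\delta^2}{16}.$$
When $J\ge\delta_0$, the quantity in brackets is at most $e^{-r\delta_0/C_0}\le\delta^2/32$. So $\Pr[J<\delta_0]\ge\delta^2/32$. As before, $O(m/\delta^2)$ polynomial-size circuits now solve all satisfiable formulas of length $m$. ∎

**Remark 3 (Offline Omniprediction).** Both lower bounds also hold for polynomial-time batch learners that output possibly randomized label-space predictors. The training sample replaces the earlier rounds, and the test point replaces round $t$.

**Remark 4 (Generative Models on the Cube).** Suppose a generative model on $[0,1]^d$ matches the averages of $y_i$, $y_iy_j$ and $x_iy_i$ to within $\varepsilon$. On the data above, independent rounding then gives $\mathbb EJ=O(\varepsilon)$. This follows from the expansion in Lemma 2 and the identity $|y_i-x_i|=x_i+y_i-2x_iy_i$. So the second-moment guarantee of Farina and Perdomo (2026) does not extend from the ball to the cube unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.

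## References

- E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Computing*, 2006.
- G. Crognaletti et al. Train classically, deploy classically: spoofing quantum generative modeling? arXiv:2612.00529, 2026.
- Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich. From external to swap regret 2.0. *STOC*, 2024.
- I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.
- C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Beyond Bernoulli: generating random outcomes that cannot be distinguished from nature. *ALT*, 2022.
- C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. *STOC*, 2009.
- G. Farina, J. C. Perdomo. Defensive generation. arXiv:2602.21390, 2026.
- M. Fishelson, N. Golowich, M. Mohri, J. Schneider. High-dimensional calibration from swap regret. *NeurIPS*, 2025.
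- M. Fishelson, M. Mohri. High-dimensional online calibration from harmonic weights. arXiv:2610.07740, 2026.
- P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. *ITCS*, 2022.
- P. Gopalan, P. Okoroafor, P. Raghavendra, A. Shetty, M. Singhal. Omnipredictors for regression and the approximate rank of convex functions. *COLT*, 2024.
- E. Hazan. Introduction to online convex optimization. *Foundations and Trends in Optimization*, 2016.
- A. Kurkin, R. Molteni, V. Dunjko. Towards understanding quantum advantage in generative modeling. arXiv:2612.02404, 2026.
- J. Lu, A. Roth, M. Shi. Sample efficient omniprediction and downstream swap regret for non-linear losses. arXiv:2502.12564, 2025.
- G. Noarov, R. Ramalingam, A. Roth, S. Xie. High-dimensional prediction for sequential decision making. arXiv:2310.17651, 2023.
- B. Peng. High dimensional online calibration in polynomial time. *FOCS*, 2025.
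- B. Peng, A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.
- I. Pitowsky. Correlation polytopes: their geometry and complexity. *Mathematical Programming*, 1991.
- A. Risteski, T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.
- J. Rivkin et al. Improved multi-dimensional forecasting for swap regret. arXiv:2606.29533, 2026.
- J. Rompel. One-way functions are necessary and sufficient for secure signatures. *STOC*, 1990.
- A. Roth, M. Shi. Forecasting for swap regret for all downstream agents. *EC*, 2024.
- D. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Information Theory*, 1996.
- J. Ullman, S. Vadhan. PCPs and the hardness of generating private synthetic data. *TCC*, 2011.

## A Proof of Lemma 3

We use two standard results.

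**Codes** (Spielman, 1996). There is a constant $\delta_0\in(0,1)$ and a family of binary codes $\mathsf{Enc}$ with polynomial-time encoding, and polynomial-time decoding from a $\delta_0$ fraction of errors.

**Assignment testers** (Ben-Sasson et al., 2006; Dinur, 2007, Corollary 9.3). There is a constant $\gamma_0>0$ and a polynomial-time algorithm that converts a satisfiable circuit $\Phi$ into a list of constraints. Each constraint involves $O(1)$ Boolean variables, chosen from the inputs of $\Phi$ and some auxiliary variables. Every satisfying input extends, in polynomial time, to an assignment satisfying all the constraints. Every extension of an input at distance $\delta$ from $\Phi^{-1}(1)$ violates at least a $\gamma_0\delta$ fraction of them.

*Proof of Lemma 3.* Let $N'$ be the length of $\mathsf{Enc}(w,\pi)$. Let $\Phi$ take as input $N$ strings of length $N'$ and $N'$ strings of length $N$. It accepts if, for some pair $(w,\pi)$ accepted by $V$, all strings of the first kind equal $\mathsf{Enc}(w,\pi)$ and all strings of the second kind equal $b(w)$. This can be checked by decoding, so $\Phi$ has polynomial size.

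Apply the assignment tester. Then identify corresponding variables in all strings of the same kind. This leaves one string $z'$ of length $N'$, and one string of length $N$, which we place first. Completeness is preserved. Each kind of string made up half of the input to $\Phi$, so the fraction of violated constraints is at least $(\gamma_0/2)\,\delta(z)$, where
$$\delta(z)=\min_{V(w,\pi)=1}\Big[\operatorname{dist}(z',\mathsf{Enc}(w,\pi))+\operatorname{dist}(z_{1:N},b(w))\Big].$$

Rewrite each constraint as $O(1)$ clauses of three literals, using fresh variables. Then apply the usual reduction to exactly-one constraints. A clause $l_1\vee l_2\vee l_3$ holds if and only if there are fresh bits $p_1,\dots,p_4$ such that each of
$$\{\neg l_1,p_1,p_2\},\qquad\{l_2,p_2,p_3\},\qquad\{\neg l_3,p_3,p_4\}$$
contains exactly one 1. Finally, replace each occurrence of a negated variable $\neg x$ by a fresh variable $\bar x$, and add the set $\{x,\bar x\}$.

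Each original constraint has become $O(1)$ sets. If it holds, these sets can all be satisfied efficiently, which defines $\mathsf{Write}$. If it fails, at least one of them is violated. Therefore $\delta(z)\le C_1\operatorname{viol}(z)$ for an absolute constant $C_1\ge1$.

The map $\mathsf{Read}$ decodes $z'$. It returns the result if $V$ accepts it, and $\bot$ otherwise. Set $C_0=C_1/\delta_0$.

If $C_0\operatorname{viol}(z)\ge1$, both conclusions of part 2 hold trivially. Otherwise $\delta(z)<\delta_0$, so $\mathsf{Read}$ returns the pair attaining the minimum. For that pair,
$$\operatorname{dist}(z_{1:N},b(w))\le\delta(z)\le C_0\operatorname{viol}(z).\qquad∎$$
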